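# A Short Proof of the Borwein–Vanderwerff Theorem on Lipschitz Regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Vanderwerff showed that three modes of convergence agree for sequences of proper lower semicontinuous convex functions on a separable Banach space, with a limit of the same kind. These are pointwise convergence of the Lipschitz regularizations for all parameters above the finiteness threshold, two conditions of Attouch–Beer type, and Wijsman convergence of the epigraphs for every compatible norm. We give a short proof from the separation theorem and Ekeland's principle. Once the Attouch–Beer conditions are expressed by lower limits, the proof applies to nets in any Banach space. It therefore also yields their nonseparable theorem, with no separable reduction of the functions.

## Introduction

Fix a real Banach space $(X,\|\cdot\|)$, and write $\Gamma(X)$ for the class of proper, convex, lower semicontinuous functions on it. The *Lipschitz regularization* of $f\in\Gamma(X)$ with parameter $\mu>0$ is
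$$f(x,\mu)=\inf_{z\in X}\{f(z)+\mu\|x-z\|\}.$$
It is finite once $\mu$ exceeds $\mu^*=d(0,\operatorname{dom}f^*)$. For an indicator function it is a multiple of a distance function. Pointwise convergence of regularizations is thus an analog of *Wijsman convergence* [W] of closed sets $C_\alpha$ to $C$, which means that $d(w,C_\alpha)\to d(w,C)$ at every point $w$.

Azé [Az] related regularizations to Mosco convergence in reflexive spaces. Beer [Be2] related them to slice convergence, using the regularizations of both the functions and their conjugates. Borwein and Vanderwerff [BV2] then determined what the regularizations of the functions alone detect. Their answer involves two conditions on $f_n,f\in\Gamma(X)$, adapted from Attouch and Beer [AB].

**(AB₁)** Each $z\in\operatorname{dom}\partial f$ is the norm limit of a sequence $z_n$ with $\limsup f_n(z_n)\le f(z)$.

**(AB₂\*)** Each $y\in\operatorname{range}\partial f$ is the $w^*$-limit of a sequence $y_n$ with $\|y_n\|\to\|y\|$ and $\limsup f_n^*(y_n)\le f^*(y)$.

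Their central result [BV2, Theorem 4.1] concerns separable $X$. It states that these conditions hold exactly when the regularizations converge pointwise for all $\mu>\mu^*$, and exactly when the epigraphs converge Wijsman for every compatible norm on $X\times\mathbb R$ (defined in Section 2). Their proof draws on a dual description of Wijsman convergence from [BV1], a dual formula for the regularization, and several approximation results for subdifferentials. Two separable reductions then give a version for nets in arbitrary Banach spaces [BV2, Theorem 4.3]. We know of no later proof.

Here both results are proved (Theorems 2.2 and 3.2) without those ingredients. Two observations account for the saving.

First, regularizations and distance functions are both equi-Lipschitz and convex. When such functions converge pointwise, *every* continuous affine minorant of the limit can be approximated by affine minorants of the terms (Lemma 1.1). This one fact serves both kinds of convergence, and it needs no point of contact, diagonal construction or separability.

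Second, a single Ekeland point supplies the primal and the dual estimate needed to return from the Attouch–Beer conditions to the regularizations (Lemma 1.2). No density theorem for subdifferentials is required.

Several devices come from earlier work. Separation from a compact convex set is used in [BV1] and in the proof of [BV2, Theorem 4.1]. Our change is to use a large symmetric polytope, which controls the slope directly. Duality results related to Lemma 1.1 go back to [W] in finite dimensions; see [CPS] for sequences with equicoercive conjugates on weakly compactly generated spaces. Lemma 1.2 is a variant of the Brøndsted–Rockafellar argument [BR], and Lemma 1.3 is standard. The proof of the first inclusion in Theorem 2.1(b) follows the idea of [BV2, Proposition 1.5].

As usual, $f^*$ is the conjugate and $\partial f$ the subdifferential. Thus $(y,s)\in\operatorname{epi}f^*$ says that the affine function $y-s$ lies below $f$, and such pairs exist for every $f\in\Gamma(X)$. All norms on $X\times\mathbb R$ are equivalent to the product norm. Given one, we denote its dual by the same symbol and put
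$$N(y)=\|(y,-1)\|\qquad(y\in X^*).$$
Finally, $\|(x,r)\|_p$ is the $\ell_p$-norm of the pair $(\|x\|,r)$.

## 1. Preliminary Lemmas

Besides the separation theorem we use two classical facts. The first is its usual consequence for an epigraph and a hypograph.

*Sandwich theorem.* Let $u\le v$ on a normed space, with $u$ proper concave and $v$ proper convex. If one of them is real-valued and continuous, then $u\le a\le v$ for some continuous affine $a$.

*Ekeland's principle* [E]. If $h$ is proper, lower semicontinuous and bounded below on a Banach space, and $\varepsilon>0$, then some $z\in\operatorname{dom}h$ minimizes $h+\varepsilon\|\cdot-z\|$.

An affine function lying below or above an $L$-Lipschitz function has slope of norm at most $L$. Directly from the definition, $f(\cdot,\mu)\le f$, and $f(\cdot,\mu)$ is either identically $-\infty$ or real-valued, convex and $\mu$-Lipschitz. Also,
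$$y(x)-s\le f(x,\mu)\quad\text{if }(y,s)\in\operatorname{epi}f^*\text{ and }\|y\|\le\mu,\tag{1.1}$$
since $y(x)-s\le y(z)-s+\mu\|x-z\|$ for all $z$. Hence $\mu\mapsto f(x,\mu)$ is finite on $(\mu^*,\infty)$. As an infimum of affine functions of $\mu$, it is concave, and therefore continuous there.

**Lemma 1.1.** *Let $g_\alpha,g$ be real-valued $L$-Lipschitz convex functions on a normed space $Z$, with $g_\alpha\to g$ pointwise. Let $(y,s)\in Z^*\times\mathbb R$ satisfy $y-s\le g$. Then each $w^*$-neighborhood of $(y,s)$ contains, for all large $\alpha$, a point $(y',s')$ with $y'-s'\le g_\alpha$. Necessarily $\|y'\|\le L$.*

*Proof.* Fix $\varepsilon>0$ and a nonempty finite set $F\subset Z$. Put
$$M=g(0)+s+2\varepsilon>0,\qquad K=\frac M\varepsilon\operatorname{conv}(F\cup-F).$$
Since $K$ is compact and the functions are equi-Lipschitz, $|g_\alpha-g|\le\varepsilon$ on $K$ for large $\alpha$. For such $\alpha$, apply the sandwich theorem to $g_\alpha$ and the function equal to $y-s-\varepsilon$ on $K$ and $-\infty$ elsewhere. It gives $(y',c)$ with
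$$y'-c\le g_\alpha\ \text{ on }Z,\qquad y-s-\varepsilon\le y'-c\ \text{ on }K.$$
Evaluation at $0\in K$ yields $-c\le g(0)+\varepsilon$ and $c\le s+\varepsilon$. Thus $y-y'\le s+\varepsilon-c\le M$ on $K$, and so $|y-y'|\le\varepsilon$ on $F$. Take $s'=s+\varepsilon$. ∎

**Lemma 1.2.** *Let $f\in\Gamma(X)$, $x\in X$ and $\mu^*<\lambda<\mu$. There are $z\in X$ and $y\in\partial f(z)$ with $\|y\|<\mu$ and*
$$f(x,\lambda)\le f(z)+\lambda\|x-z\|\le y(x)-f^*(y)\le f(x,\mu).\tag{1.2}$$

*Proof.* Let $\varepsilon=(\mu-\lambda)/3$. The function $f+(\lambda+\varepsilon)\|\cdot-x\|$ is bounded below by $f(x,\lambda)$. By Ekeland's principle, some $z\in\operatorname{dom}f$ minimizes $f+k$, where
$$k=(\lambda+\varepsilon)\|\cdot-x\|+\varepsilon\|\cdot-z\|.$$
The sandwich theorem gives $(y,s)$ with
$$f(z)+k(z)-k\le y-s\le f.$$
Equality holds at $z$, so $y\in\partial f(z)$ and $s=f^*(y)$. The left inequality implies $\|y\|\le\lambda+2\varepsilon<\mu$, and at $x$ it is the middle inequality of (1.2). The outer inequalities follow from the definition of $f(x,\lambda)$ and from (1.1). ∎

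**Lemma 1.3.** *For $f\in\Gamma(X)$ and any norm on $X\times\mathbb R$,*
$$d\big((x,r),\operatorname{epi}f\big)=\sup_{(y,s)\in\operatorname{epi}f^*}\frac{(y(x)-r-s)^+}{N(y)}.$$

*Proof.* Each quotient is $1$-Lipschitz in $(x,r)$ and vanishes on $\operatorname{epi}f$. It is therefore at most the distance $d$ on the left.

Suppose $d>0$, and separate $\operatorname{epi}f$ from the open ball of radius $d$ about $(x,r)$. We obtain a functional $(y,-t)$ of norm one and a number $s$ such that $(y,-t)\le s$ on $\operatorname{epi}f$ and $y(x)-tr-s\ge d$. Clearly $t\ge0$. Fix $(y_0,s_0)\in\operatorname{epi}f^*$. For $\varepsilon>0$, the point $(t+\varepsilon)^{-1}(y+\varepsilon y_0,\,s+\varepsilon s_0)$ belongs to $\operatorname{epi}f^*$. Its quotient is
$$\frac{\big(y(x)-tr-s+\varepsilon(y_0(x)-r-s_0)\big)^+}{\|(y,-t)+\varepsilon(y_0,-1)\|},$$
whose limit as $\varepsilon\downarrow0$ is at least $d$. ∎

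## 2. Convergence of Regularizations and Wijsman Convergence

Let $\kappa$ be the coarsest topology on $X^*$ for which the norm and all evaluations $y\mapsto y(x)$ are continuous. Because the norm is $w^*$-lower semicontinuous,
$$y_\beta\to y\text{ in }\kappa\iff y_\beta\xrightarrow{w^*}y\ \text{ and }\ \limsup\|y_\beta\|\le\|y\|.\tag{2.1}$$
Equivalently, the sets $\{y'\in W:\|y'\|\le\mu\}$, with $W$ a $w^*$-neighborhood of $y$ and $\mu>\|y\|$, form a neighborhood base at $y$.

The *lower limit* $\operatorname{Li}A_\alpha$ of a net of sets consists of the points all of whose neighborhoods meet $A_\alpha$ for large $\alpha$. Lower limits in $X\times\mathbb R$ refer to the norm topology. Those in $X^*\times\mathbb R$ refer to $\kappa$ on the first factor.

**Theorem 2.1.** *Let $X$ be a Banach space, let $f$ and the terms of the net $\{f_\alpha\}$ belong to $\Gamma(X)$, and fix $1<p\le\infty$. The following are equivalent.*

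(a) *$f_\alpha(\cdot,\mu)\to f(\cdot,\mu)$ pointwise for every $\mu>\mu^*$.*

(b) *$\operatorname{epi}f\subset\operatorname{Li}\operatorname{epi}f_\alpha$ and $\operatorname{epi}f^*\subset\operatorname{Li}\operatorname{epi}f_\alpha^*$.*

(c) *If $y\in\partial f(z)$, then $(z,f(z))\in\operatorname{Li}\operatorname{epi}f_\alpha$ and $(y,f^*(y))\in\operatorname{Li}\operatorname{epi}f_\alpha^*$.*

(d) *$\operatorname{epi}f_\alpha$ converges Wijsman to $\operatorname{epi}f$ for every norm whose function $N$ is $\kappa$-continuous.*

(e) *$\operatorname{epi}f_\alpha$ converges Wijsman to $\operatorname{epi}f$ for $\|\cdot\|_p$.*

*Proof.* Let $q\in[1,\infty)$ be the exponent conjugate to $p$. The implication (b) ⇒ (c) is trivial. So is (d) ⇒ (e), since $N(y)=(\|y\|^q+1)^{1/q}$ for $\|\cdot\|_p$.

(a) ⇒ (b): Let $(x,r)\in\operatorname{epi}f$ and $\varepsilon>0$. Fix $\lambda>\mu^*$, and choose $\mu>\lambda$ with $(\mu-\lambda)\varepsilon>r-f(x,\lambda)+2\varepsilon$. For large $\alpha$ we have $f_\alpha(x,\mu)<r+\varepsilon$ and $f_\alpha(x,\lambda)>f(x,\lambda)-\varepsilon$. Hence some $z$ satisfies
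$$f_\alpha(z)+\mu\|x-z\|<r+\varepsilon,\qquad f_\alpha(z)+\lambda\|x-z\|>f(x,\lambda)-\varepsilon.$$
Subtraction gives $\|x-z\|<\varepsilon$. As $(z,r+\varepsilon)\in\operatorname{epi}f_\alpha$, the first inclusion follows.

Now let $(y,s)\in\operatorname{epi}f^*$ and $\mu>\|y\|$. Then $\mu>\mu^*$, the functions $f_\alpha(\cdot,\mu)$ are eventually real-valued, and $y-s\le f(\cdot,\mu)$ by (1.1). By Lemma 1.1, each $w^*$-neighborhood of $(y,s)$ eventually contains a point $(y',s')$ with
$$y'-s'\le f_\alpha(\cdot,\mu)\le f_\alpha,\qquad\|y'\|\le\mu.$$
Since $\mu>\|y\|$ was arbitrary, $(y,s)\in\operatorname{Li}\operatorname{epi}f_\alpha^*$.

(c) ⇒ (a): Given $x$ and $\mu^*<\lambda<\mu$, take $z,y$ from Lemma 1.2. Eventually $\operatorname{epi}f_\alpha$ has points as near as we please to $(z,f(z))$. Together with (1.2), this gives
$$\limsup f_\alpha(x,\lambda)\le f(z)+\lambda\|x-z\|\le f(x,\mu).$$
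Likewise, for each $\varepsilon>0$, $\operatorname{epi}f_\alpha^*$ eventually contains a point $(y',s')$ with $\|y'\|<\mu$ and $y'(x)-s'>y(x)-f^*(y)-\varepsilon$. By (1.1) for $f_\alpha$, and (1.2),
$$\liminf f_\alpha(x,\mu)\ge y(x)-f^*(y)\ge f(x,\lambda).$$
Let $\mu\downarrow\lambda$ in the first estimate and $\lambda\uparrow\mu$ in the second. Continuity of $f(x,\cdot)$ yields (a).

(b) ⇒ (d): Fix $w=(x,r)$. The first inclusion gives
$$\limsup d(w,\operatorname{epi}f_\alpha)\le d(w,\operatorname{epi}f).$$
The quotient in Lemma 1.3 is a $\kappa$-continuous function of $(y,s)$. By the second inclusion, its value at any point of $\operatorname{epi}f^*$ is at most the limit inferior of its suprema over $\operatorname{epi}f_\alpha^*$. Lemma 1.3 therefore gives
$$d(w,\operatorname{epi}f)\le\liminf d(w,\operatorname{epi}f_\alpha).$$

(e) ⇒ (b): The first inclusion is immediate. Let $(y,s)\in\operatorname{epi}f^*$, and consider on $(X\times\mathbb R,\|\cdot\|_p)$ the convex $N(y)$-Lipschitz functions
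$$g_\alpha=N(y)\,d(\cdot,\operatorname{epi}f_\alpha),\qquad g=N(y)\,d(\cdot,\operatorname{epi}f).$$
By Lemma 1.3, $y(x)-r-s\le g(x,r)$ for all $(x,r)$. By Lemma 1.1, each $w^*$-neighborhood of $(y,1,s)$ eventually contains a point $(y',t',s')$ such that $y'(x)-t'r-s'\le g_\alpha(x,r)$ for all $(x,r)$, and
$$\|y'\|^q+|t'|^q\le\|y\|^q+1.\tag{2.2}$$
We may assume $t'>0$. Since $g_\alpha$ vanishes on $\operatorname{epi}f_\alpha$, we have $(y'/t',s'/t')\in\operatorname{epi}f_\alpha^*$.

If $(y',t',s')$ tends $w^*$ to $(y,1,s)$ subject to (2.2), then $\limsup\|y'/t'\|\le\|y\|$. By (2.1), $(y'/t',s'/t')$ then tends to $(y,s)$ for $\kappa$. A sufficiently small $w^*$-neighborhood thus places this point in any prescribed $\kappa$-neighborhood of $(y,s)$. Hence $(y,s)\in\operatorname{Li}\operatorname{epi}f_\alpha^*$. ∎

Following [BV2], call a norm on $X\times\mathbb R$ *compatible* with $\|\cdot\|$ if $\|(y_n,t)\|\to\|(y,t)\|$ for all real $t$ whenever the sequence $y_n$ converges $w^*$ to $y$ with $\|y_n\|\to\|y\|$. Each $\|\cdot\|_p$ is compatible. The central theorem of [BV2] is now a restatement of Theorem 2.1.

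**Theorem 2.2** [BV2, Theorem 4.1]. *Let $X$ be a separable Banach space and $f_n,f\in\Gamma(X)$. The following are equivalent.*

(a) *$f_n(\cdot,\mu)\to f(\cdot,\mu)$ pointwise for every $\mu>\mu^*$.*

(b) *(AB₁) and (AB₂\*) hold.*

(c) *$\operatorname{epi}f_n$ converges Wijsman to $\operatorname{epi}f$ for every compatible norm.*

*Proof.* If $\{e_i\}$ is dense in the unit ball of $X$, then $\kappa$ is induced by the metric
$$\big|\|y\|-\|y'\|\big|+\sum_i2^{-i}|(y-y')(e_i)|,$$
because nets converging in this metric are eventually bounded. In a metric space, $\operatorname{Li}A_n$ is the set of limits of sequences with $a_n\in A_n$ for large $n$. So (b) is exactly Theorem 2.1(c).

Metrizability also shows that $N$ is $\kappa$-continuous for every compatible norm. Thus (c) follows from Theorem 2.1(d), and it implies Theorem 2.1(e). ∎

**Remark 2.3.** Completeness of $X$ enters only through Lemma 1.2. The restriction $p>1$ enters only through (2.2), and it cannot be dropped [BV2, Example 3.3(a)].

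## 3. Nets in Nonseparable Spaces

Theorem 2.1 already covers nets in arbitrary Banach spaces. To obtain [BV2, Theorem 4.3] as stated there, we compare the classes of norms involved. A norm on $X\times\mathbb R$ is *separably compatible* if its restriction to $Z\times\mathbb R$ is compatible for every separable closed subspace $Z$ of $X$. Each $\|\cdot\|_p$ has this property. The next lemma concerns the norm alone, and its recursion resembles that of [BV1, Proposition 1.1].

**Lemma 3.1.** *For a separably compatible norm, $N$ is $\kappa$-continuous.*

*Proof.* The function $N$ is $w^*$-lower semicontinuous. If it is not $\kappa$-continuous at $y$, there is therefore $c>N(y)$ such that $N>c$ somewhere in every $\kappa$-neighborhood of $y$.

Take $u_n$ in the unit ball of $X$ with $y(u_n)\to\|y\|$. Recursively choose $y_n\in X^*$ and $(x_n,r_n)$ in the unit ball of $X\times\mathbb R$ so that
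$$\|y_n\|<\|y\|+\tfrac1n,\qquad|y_n-y|<\tfrac1n\ \text{ on }\{u_i,x_i:i<n\},\qquad y_n(x_n)-r_n>c.$$
Let $Z$ be the closed span of all the $u_i$ and $x_i$. Then $y_n|_Z\to y|_Z$ in the $w^*$-topology, and $\|y_n|_Z\|\to\|y\|=\|y|_Z\|$. However,
$$\|(y_n|_Z,-1)\|>c>N(y)\ge\|(y|_Z,-1)\|,$$
which contradicts separable compatibility. ∎

**Theorem 3.2** [BV2, Theorem 4.3]. *Let $X$ be a Banach space, and let $f$ and the terms of the net $\{f_\alpha\}$ belong to $\Gamma(X)$. Fix $1<p\le\infty$ and a sequence $\mu^*<\mu_k\uparrow\infty$. The following are equivalent.*

(a) *$f_\alpha(\cdot,\mu)\to f(\cdot,\mu)$ pointwise for every $\mu>\mu^*$.*

(b) *$\operatorname{epi}f_\alpha$ converges Wijsman to $\operatorname{epi}f$ for every separably compatible norm.*

(c) *$\operatorname{epi}f_\alpha$ converges Wijsman to $\operatorname{epi}f$ for $\|\cdot\|_p$.*

(d) *For each $\lambda>\mu^*$, $\operatorname{epi}f_\alpha(\cdot,\lambda)$ converges Wijsman to $\operatorname{epi}f(\cdot,\lambda)$ for every separably compatible norm.*

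(e) *For each $k$, $\operatorname{epi}f_\alpha(\cdot,\mu_k)$ converges Wijsman to $\operatorname{epi}f(\cdot,\mu_k)$ for $\|\cdot\|_p$.*

*Proof.* Theorem 2.1 and Lemma 3.1 give the equivalence of (a), (b) and (c).

Fix $\lambda>\mu^*$, and put $g=f(\cdot,\lambda)$ and $g_\alpha=f_\alpha(\cdot,\lambda)$. If $g_\alpha\to g$ pointwise, or if their epigraphs converge Wijsman, then eventually $g_\alpha\not\equiv-\infty$, and so $g_\alpha\in\Gamma(X)$. By (1.1) and the bound on slopes,
$$\operatorname{dom}g^*=\{y\in\operatorname{dom}f^*:\|y\|\le\lambda\},$$
whence $d(0,\operatorname{dom}g^*)=\mu^*$. The triangle inequality gives $g(\cdot,\mu)=f(\cdot,\min\{\lambda,\mu\})$, and similarly for $g_\alpha$.

Apply the equivalence of (a), (b) and (c) to $g_\alpha$ and $g$. It shows that Wijsman convergence of $\operatorname{epi}g_\alpha$ to $\operatorname{epi}g$, whether for $\|\cdot\|_p$ or for all separably compatible norms, is equivalent to
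$$f_\alpha(\cdot,\mu)\to f(\cdot,\mu)\ \text{ pointwise for }\mu^*<\mu\le\lambda.$$
Letting $\lambda$ range over $(\mu^*,\infty)$, or over the $\mu_k$, shows that (d) and (e) are each equivalent to (a). ∎

**Remark 3.3.** Suppose that the $w^*$ and norm topologies coincide on the unit sphere of $X^*$. Then $\kappa$ is the norm topology, so every $N$ is $\kappa$-continuous. Condition (a) then gives Wijsman convergence of the epigraphs for every equivalent norm, which is slice convergence by [Be1, Theorem 3.1]. This recovers the sufficiency half of the slice statement in [BV2, Corollary 4.5].
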